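\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WL}{\mathtt{WL}}
\newcommand{\Vote}{\mathtt{Vote}}
\newcommand{\twr}{\mathrm{twr}}
\newcommand{\poly}{\mathrm{poly}}

\title{From Approximate Privacy to Online Learning:\\ A Black-Box Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonen, Hazan and Moran \cite{GHM} converted every pure differentially private learner into an online learner that makes $O(\log T)$ mistakes in $T$ realizable rounds. They asked whether efficient reductions exist also for approximate privacy and for the agnostic setting.

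We answer both questions affirmatively in their model, where the hypothesis class is fixed. Given oracle access to an $(\epsilon,\delta)$-private learner that uses $m$ examples, with $\delta\le 1/(600m)$, we construct an online learner whose expected number of mistakes does not depend on $T$. It makes $O(\log T)$ oracle calls and spends $\poly(m,\log T)$ time per round. The same oracle yields agnostic regret $O_m(\sqrt{T\log T})$ in time polynomial in $T$, with a degree that is optimal for black-box reductions up to a constant factor.
\end{abstract}

\section{Introduction}

A \emph{differentially private} learner may not depend much on any one of its training examples. An \emph{online} learner has to predict the labels of a sequence chosen by an adversary. In binary classification, a class that admits a learner of the first kind also admits one of the second kind \cite{FX,ALMM}. The proofs of this fact use the private learner only to bound the Littlestone dimension, and so they say nothing about running time. Neel, Roth and Wu \cite{NRW} asked for an algorithmic version.

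Gonen, Hazan and Moran \cite{GHM} gave one for \emph{pure} privacy. From a pure private learner with sample size $m$ they built an online learner that makes $O(m\log T)$ expected mistakes in $T$ realizable rounds, using $O(e^mT\log T)$ calls in total. Their reduction runs the learner on a dummy sample, and relies on pure privacy to produce a good hypothesis once in a while. This fails under \emph{approximate} privacy: a learner for point functions, for instance, need never mention a point that it has not seen. They left the following question open.
\begin{center}
\emph{Can an approximately private learner, used as a black box,\\ be turned into an efficient online learner?}
\end{center}
For a fixed infinite class this is the essential case. Bun \cite{Bun} showed that a pure private learner for such a class outputs hypotheses of infinite expected description length, whereas efficient approximately private learners do exist, e.g.\ for point functions.

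We show that the answer is yes. Our reduction trains the private learner on its own past mistakes, sampled from windows of random lengths. It also removes the dependence of the mistake bound on the horizon, and it extends to the agnostic setting.

\subsection{Main result}

An \emph{$(m,\epsilon,\delta)$-learner} for a class $\cH$ is an $(\epsilon,\delta)$-private algorithm that, given $m$ examples from a realizable distribution, has error at most $1/4$ with probability at least $1/2$. These are the accuracy and confidence used in \cite{GHM}. Throughout, $\epsilon\le1$ and $T\ge2$. Write $\twr_0(x)=x$ and $\twr_{j+1}(x)=2^{\twr_j(x)}$.

\begin{thm}\label{thm:main}
Let $\cA$ be an $(m,\epsilon,\delta)$-learner for $\cH$ with $\delta\le 1/(600m)$, and let
\begin{equation}\label{eq:k}
k=\max\left\{1,\left\lceil\frac{2\epsilon m}{\ln(1/(200m\delta))}\right\rceil\right\}\qquad(k=1\text{ if }\delta=0).
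\end{equation}
There is a black-box reduction that, against every adaptive realizable adversary and for every horizon, makes at most $\twr_{k+1}(4m+80)$ mistakes in expectation. In round $t$ it uses $O(\log 2t)$ calls to $\cA$, $O(\log 2t)$ evaluations of the returned hypotheses, and $\poly(m,\log 2t)$ additional time. If the horizon $T$ is known, the same mistake bound is attained with $O_m(\log T)$ calls in total.
\end{thm}

When $\delta$ is zero or exponentially small, we can trade time for mistakes. The next theorem covers the setting of \cite{GHM}, where $\epsilon=0.1$ and $\delta=0$, and improves both the mistake bound and the number of calls.

\begin{thm}\label{thm:pure}
Let $\cA$ be an $(m,\epsilon,\delta)$-learner for $\cH$ with $\delta\le e^{-\epsilon m}/(4m)$. There is a black-box reduction that makes at most $42\epsilon m+86$ expected mistakes against every adaptive realizable adversary. It uses $O(e^{5\epsilon m}\log 2t)$ expected calls and evaluations in round $t$. If $T$ is known, $O(e^{5\epsilon m}\log T)$ expected calls suffice in total.
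\end{thm}

\paragraph{The agnostic setting.}
The second question in \cite{GHM} is whether an efficient agnostic private learner gives an efficient agnostic online learner. For a fixed class it does, and a realizable private learner is already enough.

\begin{thm}\label{thm:agnostic}
Let $\cA$ be as in Theorem~\ref{thm:main} or Theorem~\ref{thm:pure}, and let $M^*$ be the mistake bound of that theorem. There is a black-box reduction whose expected regret against every adaptive adversary is $O(\sqrt{M^*T\log T})$, and whose expected running time is $\poly(m)\cdot T^{O(1+\epsilon m)}$.
\end{thm}

The degree of this polynomial grows with $m$. There is therefore no conflict with the hardness of agnostic learning noted in \cite{GHM}, which concerns a family of classes of growing dimension.

\paragraph{Tightness.}
Appendix~\ref{sec:lower} establishes the following limits.
\begin{itemize}
\item The range of $\delta$ in Theorem~\ref{thm:main} is optimal up to a constant. At $\delta=3/m$ the class need not be online learnable.
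\item A tower is unavoidable, even with unlimited time. For constant $\epsilon$ and $\delta=m^{-2}$ our tower has height $O(m/\log m)$, and height $\Omega(m/\log^2m)$ is necessary. The mistake bound of Theorem~\ref{thm:pure} is optimal up to constants.
\item A horizon-free mistake bound requires $\Omega(\log T)$ calls in total.
\item The exponent in Theorem~\ref{thm:agnostic} has the right order. For fixed $\epsilon$ and large $m$, even regret $T^{0.9}$ requires $2^{-2m}T^{\Omega(\epsilon m)}$ calls.
\end{itemize}

\paragraph{Proof overview.}
Fix a long realizable sequence $z_1,z_2,\ldots$, and think of it as the list of mistakes of the online learner. To predict position $s$, we choose $k$ random scales and train $\cA$ on a mixture of $k$ windows, one per scale, all ending at position $s-1$. For the resulting hypothesis $h$, consider the smallest scale whose window is fitted well by $h$. There are three possibilities.

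It may lie \emph{above} all the training scales. Then $h$ fits none of the training windows, which is unlikely because $\cA$ is a learner. It may lie \emph{between} the smallest and the largest training scale. Then we have privately computed an interior point of the training scales, which is unlikely if they come from the hard distribution of Bun, Nissim, Stemmer and Vadhan \cite{BNSV}. Finally, it may lie \emph{below} all the training scales. At that resolution the training data carry almost no information about $s$, so we may treat $h$ as fixed while $s$ varies. A covering argument shows that a fixed hypothesis cannot often err immediately after a window that it fits well.

It follows that the prediction is better than a coin flip at some position. A majority vote would almost surely have been right there, so the sequence is unlikely to be the list of mistakes of that vote.

\subsection{Related work}

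\paragraph{Private and online learnability.}
Feldman and Xiao \cite{FX} bounded the Littlestone dimension linearly in the pure private sample complexity. For approximate privacy, Alon et al.\ \cite{ALMM} used Ramsey's theorem to obtain a tower bound, and Bun, Livni and Moran \cite{BLM} proved the converse implication. Fioravanti et al.\ \cite{FHMST} extended the tower bound to partial and multiclass classes. They also reduce from the interior point problem, after passing to a homogeneous subtree by a Ramsey theorem for trees. Recently, Dharangutte and Sanyal \cite{DS} showed that $(1,m^{-2})$-private learning of a class of Littlestone dimension $D$ needs $\Omega(\log^*D\cdot\log\log^*D)$ examples, which corresponds to a tower of height $O(m/\log m)$. Their argument, like our Lemma~\ref{lem:middle}, changes a $1/k$ fraction of the distribution at a time. These results are information-theoretic. Theorems~\ref{thm:main} and~\ref{thm:pure} attain the tower height of \cite{DS} and the linear bound of \cite{FX} by reductions that do not know the class.

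\paragraph{Computational separations.}
Assuming one-way functions, Bun \cite{Bun} gave classes over $\{0,1\}^n$ that are privately learnable in time $\poly(n)$, yet have no online learner whose time and mistake bound are both $\poly(n)$. Theorem~\ref{thm:main} keeps the time per round polynomial and pays in the mistake bound.

\paragraph{Online learning with oracles.}
Assos et al.\ \cite{AADDF} and Kozachinskiy and Steifer \cite{KS} learn Littlestone classes online with an oracle that returns a consistent member of the class. Our oracle may be improper and has only constant accuracy. Theorem~\ref{thm:agnostic} uses the experts of Ben-David, P\'al and Shalev-Shwartz \cite{BPS}, pruned through Sauer's lemma as proposed by Attias, Hanneke and Ramaswami \cite{AHR}. The latter work assumes an exact test for realizability, and we show that the private learner can stand in for it. Predicting from a past window of random scale is an idea from selective prediction \cite{Drucker,QV}.

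\section{Definitions and Preliminaries}\label{sec:pre}

\subsection{PAC learning}
Let $\cX$ be a domain, let $\cY=\{-1,1\}$, and let $\cH\subseteq\cY^{\cX}$ be nonempty. The error of $h:\cX\to\cY$ on a distribution $\cD$ over $\cX\times\cY$ is $L_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$. A distribution or a sequence of examples is \emph{realizable} if some $c\in\cH$ makes no error on it. Our reductions use only finitely supported distributions, and only events that depend on finitely many values of a hypothesis.

\subsection{Differentially private PAC learning}
A randomized map $\cB$ on tuples is \emph{$(\epsilon,\delta)$-private} \cite{DMNS,DR} if
\[
\Pr[\cB(S)\in F]\le e^{\epsilon}\Pr[\cB(S')\in F]+\delta
\]
for every event $F$ and all $S,S'$ that differ in one entry. This property is preserved by post-processing and by taking mixtures. If $S,S'$ differ in at most $j$ entries, then
\begin{align}
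\Pr[\cB(S)\in F]&\le e^{j\epsilon}\Pr[\cB(S')\in F]+je^{(j-1)\epsilon}\delta,\label{eq:group}\\
d_{\mathrm{TV}}(\cB(S),\cB(S'))&\le j(\epsilon+\delta).\label{eq:tv}
\end{align}
Both follow by changing one entry at a time, and the second uses $1-e^{-\epsilon}\le\epsilon$.

\begin{defn}\textbf{(Private learner)}
An \emph{$(m,\epsilon,\delta)$-learner} for $\cH$ is an $(\epsilon,\delta)$-private map $\cA:(\cX\times\cY)^m\to\cY^\cX$ such that $\Pr_{S\sim\cD^m,\,\cA}[L_\cD(\cA(S))\le1/4]\ge1/2$ for every realizable $\cD$.
\end{defn}

\subsection{Online learning}
In round $t\in[T]$ an \emph{adaptive} adversary chooses $(x_t,y_t)$ as a randomized function of the earlier examples and predictions. The learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. The adversary is \emph{realizable} if the sequence it produces is always realizable. For a general adversary, the \emph{regret} is
\[
\sum_{t=1}^T\mathbf 1[\hat y_t\ne y_t]-\min_{c\in\cH}\sum_{t=1}^T\mathbf 1[c(x_t)\ne y_t].
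\]
A \emph{black-box reduction} is an online learner that knows $\cX,m,\epsilon,\delta$, and has no access to $\cH$ other than independent runs of $\cA$ on samples of its choice. A call to $\cA$, an evaluation of a returned hypothesis, an access to a stored example and a draw of a biased coin each count as one step. Weights are kept as real numbers.

\subsubsection{Weak prediction}
We need only a mild form of weak online learning, in which an advantage is required at a single position.

\begin{defn}\label{def:weak}\textbf{(Weak predictor)}
A \emph{weak predictor with budget $M$} is a randomized map $\WL$ from sequences of fewer than $M$ examples to hypotheses, with the following property. For every realizable sequence $z_1,\ldots,z_M$, where $z_s=(x_s,y_s)$, there is an $s\in[M]$ such that
\[
\Pr_{h\sim\WL(z_1,\ldots,z_{s-1})}[h(x_s)\ne y_s]\le 2/5 .
\]
\end{defn}

\section{The Reduction and its Analysis}

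We first describe the distribution of the scales. We then build a weak predictor from the private learner, which is the main step, and give a simpler predictor for the pure case. Finally we turn any weak predictor into a strong learner against adaptive adversaries.

In Sections~\ref{sec:scales} and~\ref{sec:weak}, $\cA$ and $k$ are as in Theorem~\ref{thm:main}, and
\[
K=2^{m+20},\qquad b=K^2,\qquad R_0=1,\qquad R_{j+1}=b^{R_j},\qquad N=R_{k+1}=K^{2R_k}.
\]
Since $\ln(1/(200m\delta))\ge\ln3>1$, we have $k\le2m$. Together with \eqref{eq:k}, this gives
\begin{equation}\label{eq:params}
\frac{ke^{\epsilon m}}{b}\le\frac1{200},\qquad m\delta e^{2\epsilon m/k}\le\frac1{200},\qquad \frac{6m+7002}{K}\le\frac1{50}.
\end{equation}

\subsection{Scales with no private interior point}\label{sec:scales}
The construction and the lemma in this part are due to Bun et al.\ \cite{BNSV}, up to minor changes. We include the proof because we need it for a large privacy parameter and a small success probability.

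Define distributions $\nu_j$ on $\{0,\ldots,R_j-1\}^j$ as follows. The distribution $\nu_1$ is uniform on $\{0,\ldots,b-1\}$. To sample from $\nu_{j+1}$, draw $v\sim\nu_j$ and an independent uniform $w\in\{0,\ldots,R_{j+1}-1\}$. Write $w$ with $R_j$ digits in base $b$, most significant first, and let $w|_i$ be the number obtained by keeping the first $i$ digits and setting the rest to zero. Output $(w,w|_{v_1},\ldots,w|_{v_j})$.

\begin{lem}\label{lem:ip}
Let $\epsilon',\delta'\ge0$, and let $\cB:\{0,\ldots,R_j-1\}^j\to\mathbb Z\cup\{\infty\}$ be $(\epsilon',\delta')$-private. Then
\[
\Pr_{u\sim\nu_j,\,\cB}\bigl[\min u\le\cB(u)\le\max u\bigr]\le j\bigl(e^{\epsilon'}/b+\delta'\bigr).
\]
\end{lem}
\begin{proof}
For $j=1$ we have $\Pr[\cB(u)=u]\le e^{\epsilon'}\Pr[\cB(0)=u]+\delta'\le e^{\epsilon'}/b+\delta'$.

Now let $\cB$ take $j+1$ inputs. Define $\cB'(v)$ by drawing $w$, running $\cB$ on $u=(w,w|_{v_1},\ldots,w|_{v_j})$, and returning the length of the longest common prefix of $\cB(u)$ and $w$. If $\cB(u)\notin\{0,\ldots,R_{j+1}-1\}$, return $-1$. For fixed $w$, changing one entry of $v$ changes at most one entry of $u$, so $\cB'$ is $(\epsilon',\delta')$-private.

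Every integer between $\min u=w|_{\min v}$ and $\max u=w$ shares its first $\min v$ digits with $w$. Hence the event in the lemma implies $\cB'(v)\ge\min v$. By induction, $\min v\le\cB'(v)\le\max v$ has probability at most $j(e^{\epsilon'}/b+\delta')$.

If $\cB'(v)>\max v$, then $\cB(u)$ and $w$ agree in digit number $\max v+1\le R_j$. Given $v$ and $w|_{v_1},\ldots,w|_{v_j}$, this digit of $w$ is uniform. Thus $\cB(0,w|_{v_1},\ldots,w|_{v_j})$ agrees with it with probability at most $1/b$. Applying privacy to the first entry for each fixed $(v,w)$ and averaging gives $\Pr[\cB'(v)>\max v]\le e^{\epsilon'}/b+\delta'$. Adding the two bounds completes the induction.
\end{proof}

\subsection{A weak predictor from approximate privacy}\label{sec:weak}
For a position $s>N$ and a \emph{scale} $r\in\{0,\ldots,R_k-1\}$, define the window
\[
W_r(s)=\{s-K^{2r+1},\ldots,s-1\}.
\]
Its length is less than $N$, so it consists of positive integers. Given examples $z_1,\ldots,z_{s-1}$ and scales $u=(u_1,\ldots,u_k)$, let $\cD_{s,u}$ be the distribution of $z_i$, where $j$ is uniform in $[k]$ and $i$ is uniform in $W_{u_j}(s)$.

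\begin{algorithm}[h]
\caption{Weak predictor from an approximately private learner}\label{alg:weak}
\begin{algorithmic}
\State \textbf{Input:} examples $z_1,\ldots,z_{s-1}$. \textbf{Oracle access:} the learner $\cA$.
\State If $s\le N$, return the constant hypothesis $1$.
\State Draw $u\sim\nu_k$.
\State Run $\cA$ on six independent samples from $\cD_{s,u}^m$, obtaining $g_1,\ldots,g_6$.
\State Return the first $g_i$ with the fewest errors on $7000$ fresh examples from $\cD_{s,u}$.
\end{algorithmic}
\end{algorithm}

For the analysis, fix a realizable sequence $z_1,\ldots,z_{2N}$. For $N<s\le2N$, let $h_s$ be the output of Algorithm~\ref{alg:weak} on $z_1,\ldots,z_{s-1}$. For any hypothesis $h$, let
\[
\rho(h,s)=\min\bigl\{r:\ h\text{ errs on }z_i\text{ for at most a $0.3$ fraction of }i\in W_r(s)\bigr\},
\]
where $r$ ranges over the scales and $\min\emptyset=\infty$. The next three lemmas treat the three cases of the overview.

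\begin{lem}\label{lem:above}
For every $N<s\le 2N$, $\Pr[\rho(h_s,s)>\max u]\le0.02$.
\end{lem}
\begin{proof}
Fix $u$. If $\rho(h_s,s)>\max u$, then $h_s$ errs on more than a $0.3$ fraction of every $W_{u_j}(s)$, and so $L_{\cD_{s,u}}(h_s)>0.3$. The distribution $\cD_{s,u}$ is realizable, so some $g_i$ has error at most $1/4$ except with probability $2^{-6}$. By Hoeffding's inequality, all six empirical errors are within $1/40$ of the true errors except with probability $12e^{-2\cdot7000/1600}<0.002$. Outside these two events, $L_{\cD_{s,u}}(h_s)\le1/4+2/40=0.3$.
\end{proof}

\begin{lem}\label{lem:middle}
For every $N<s\le 2N$, $\Pr[\min u\le\rho(h_s,s)\le\max u]\le0.06$.
\end{lem}
\begin{proof}
Let $\cB(u)=\rho(\cA(S),s)$ with $S\sim\cD_{s,u}^m$. We claim that $\cB$ is private as a function of $u$. The sequence $z$ and the position $s$ are fixed, so $\rho(\cdot,s)$ is only post-processing.

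Let $u,u'$ differ only in entry $j$. Couple $S\sim\cD_{s,u}^m$ and $S'\sim\cD_{s,u'}^m$ by using the same element of $[k]$ in each draw, and the same position whenever that element is not $j$. Then $S$ and $S'$ differ in at most $J$ entries, where $J\sim\mathrm{Bin}(m,1/k)$. Differentiating $\E[x^J]=(1+(x-1)/k)^m$ at $x=e^\epsilon\le1+2\epsilon$ gives
\[
\E\bigl[Je^{(J-1)\epsilon}\bigr]=\frac mk\Bigl(1+\frac{e^\epsilon-1}{k}\Bigr)^{m-1}\le\frac mk e^{2\epsilon m/k}.
\]
Apply \eqref{eq:group} to each outcome of the coupling, bound $e^{J\epsilon}$ by $e^{\epsilon m}$, and average. This shows that $\cB$ is $(\epsilon m,\delta')$-private with $\delta'=(m\delta/k)e^{2\epsilon m/k}$.

By Lemma~\ref{lem:ip} and \eqref{eq:params}, each $g_i$ satisfies $\min u\le\rho(g_i,s)\le\max u$ with probability at most $ke^{\epsilon m}/b+k\delta'\le0.01$. Since $h_s$ is one of $g_1,\ldots,g_6$, a union bound finishes the proof.
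\end{proof}

\begin{lem}\label{lem:below}
$\displaystyle\frac1N\sum_{s=N+1}^{2N}\Pr\bigl[h_s(x_s)\ne y_s\text{ and }\rho(h_s,s)<\min u\bigr]\le0.32$.
\end{lem}
\begin{proof}
The law of $u$ does not depend on $s$, so it suffices to prove the bound for each fixed $u$. Let $r_0=\min u$. We may assume $r_0\ge1$, since otherwise the event is empty. The number $B=K^{2r_0}$ divides $N$. Partition $\{N+1,\ldots,2N\}$ into intervals of length $B$, and let $I$ be one of them. Call $s\in I$ \emph{bad for $h$} if $h(x_s)\ne y_s$ and $\rho(h,s)<r_0$.

\emph{A fixed hypothesis has few bad positions.} We use the greedy covering familiar from the one-sided maximal inequality. Fix $h$. Take the largest bad position $s$, and select the interval $W_{\rho(h,s)}(s)\cup\{s\}$. Repeat with the largest bad position to the left of this interval, until none remains. The selected intervals are disjoint and cover all bad positions.

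If a selected window has length $\ell$, then $K\le\ell\le K^{2r_0-1}=B/K$, and its interval contains at most $0.3\ell+1\le(0.3+1/K)\ell$ errors of $h$. All the windows lie in $I$ extended to the left by $B/K$ positions, so their lengths sum to at most $(1+1/K)B$. Every bad position is an error of $h$. Hence
\begin{equation}\label{eq:cover}
\bigl|\{s\in I: s\text{ is bad for }h\}\bigr|\le\Bigl(0.3+\frac1K\Bigr)\Bigl(1+\frac1K\Bigr)B\le\Bigl(0.3+\frac2K\Bigr)B .
\end{equation}

\emph{The law of $h_s$ barely changes within $I$.} Let $s_0=\min I$ and $s\in I$. The window $W_{u_j}(s)$ has length at least $KB$, and it is a shift of $W_{u_j}(s_0)$ by less than $B$. Therefore $d_{\mathrm{TV}}(\cD_{s,u},\cD_{s_0,u})\le1/K$. The hypotheses $h_s$ and $h_{s_0}$ are the same randomized function of $6m+7000$ independent draws from these two distributions. Consequently,
\[
\Pr[s\text{ is bad for }h_s]\le\Pr[s\text{ is bad for }h_{s_0}]+\frac{6m+7000}{K}.
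\]
Average over $s\in I$ and apply \eqref{eq:cover} to every value of $h_{s_0}$. The result is at most $0.3+(6m+7002)/K\le0.32$, by \eqref{eq:params}.
\end{proof}

\begin{lem}\label{lem:weak}
Algorithm~\ref{alg:weak} is a weak predictor with budget $2N$. It uses at most six calls to $\cA$, $O(1)$ evaluations, and $\poly(m,\log 2s)$ additional time.
\end{lem}
\begin{proof}
By Lemmas~\ref{lem:above}--\ref{lem:below}, the average of $\Pr[h_s(x_s)\ne y_s]$ over $N<s\le2N$ is at most $0.02+0.06+0.32=2/5$. So some $s$ satisfies Definition~\ref{def:weak}.

To test whether $s\le N$, compute $R_1,\ldots,R_{k+1}$ in turn, and stop before computing $R_{j+1}$ if $R_j\log_2b\ge\log_2s$. If $s>N$, then every integer needed to sample from $\nu_k$ and $\cD_{s,u}$ has $O(\log s)$ bits. Since $k\le2m$, the time is $\poly(m,\log2s)$.
\end{proof}

\subsection{A weak predictor from pure privacy}
Here we start, as in \cite{BNS,GHM}, from the law $P_0$ of $\cA(S_0)$ for an arbitrary fixed sample $S_0$. We reweight $P_0$ by the Weighted Majority rule \cite{LW}, and use rejection sampling so that no finite pool of experts has to be fixed in advance.

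On input $\sigma=(z_1,\ldots,z_{s-1})$, the predictor repeatedly draws $h\sim P_0$ and accepts it with probability $2^{-\mathrm{err}(h,\sigma)}$, where $\mathrm{err}(h,\sigma)$ counts the errors of $h$ on $\sigma$. It returns the first accepted hypothesis.

\begin{lem}\label{lem:pure}
If $\delta\le e^{-\epsilon m}/(4m)$, this is a weak predictor with budget $M=\lceil21(\epsilon m+2)\rceil$. Its expected number of calls is at most $2^M$ on every input, and $O(e^{4.7\epsilon m})$ on realizable inputs.
\end{lem}
\begin{proof}
Let $\cD$ be realizable and let $G=\{h:L_\cD(h)\le1/4\}$. Averaging \eqref{eq:group} over $S\sim\cD^m$ gives $1/2\le e^{\epsilon m}P_0(G)+me^{\epsilon m}\delta$. Hence $P_0(G)\ge e^{-\epsilon m}/4$.

Fix a realizable sequence $z_1,\ldots,z_M$, and let $Z_s=\E_{h\sim P_0}[2^{-\mathrm{err}(h,(z_1,\ldots,z_s))}]$, so that $Z_0=1$. Taking $\cD$ uniform on the first $s$ examples shows that
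\begin{equation}\label{eq:Z}
Z_s\ge\tfrac14e^{-\epsilon m}2^{-s/4}.
\end{equation}
If $p_s$ is the probability that the predictor errs at position $s$, then $Z_s=(1-p_s/2)Z_{s-1}$. Suppose that every $p_s$ exceeds $2/5$. Then $Z_M<(4/5)^M$, and \eqref{eq:Z} gives $M(\ln\frac54-\frac14\ln2)<\epsilon m+\ln4$. This contradicts the choice of $M$, because $\ln\frac54-\frac14\ln2>1/21$.

The acceptance probability is always at least $2^{-M}$. On realizable inputs it is at least $\frac14e^{-\epsilon m}2^{-M/4}$ by \eqref{eq:Z}, and $1+\frac{21}4\ln2<4.7$.
\end{proof}

\subsection{From weak prediction to a mistake bound}
Let $\WL$ be a weak predictor with budget $M$. The procedure $\Vote(\sigma,x,\gamma)$ draws $n$ independent hypotheses from $\WL(\sigma)$, where $n$ is the least odd integer exceeding $50\ln(1/\gamma)$, and returns their majority label at $x$. We say that the vote \emph{fails} if it returns a label $y$ with $\Pr_{h\sim\WL(\sigma)}[h(x)=y]\le2/5$. For fixed $\sigma$ and $x$, Hoeffding's inequality bounds the probability of failure by $e^{-n/50}\le\gamma$. Definition~\ref{def:weak} immediately gives the following deterministic statement.

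\begin{lem}\label{lem:vote}
Let $z_1,\ldots,z_M$ be realizable. If for every $s\in[M]$ a vote with list $(z_1,\ldots,z_{s-1})$ and instance $x_s$ returned $-y_s$, then one of these $M$ votes failed.
\end{lem}

The lemma holds however the sequence was produced, so it applies to adaptive adversaries. It suggests a conservative learner \cite{Littlestone}, which stores only its mistakes.

\begin{algorithm}[h]
\caption{Online learner from a weak predictor with budget $M$}\label{alg:strong}
\begin{algorithmic}
\State Initialize $\sigma$ to the empty list.
\For{$t=1,2,\ldots$}
\State Receive $x_t$, predict $\hat y_t=\Vote(\sigma,x_t,1/(2t^2))$, and receive $y_t$.
\State If $\hat y_t\ne y_t$, append $(x_t,y_t)$ to $\sigma$.
\State If $|\sigma|=M$, empty $\sigma$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:strong}
Against every adaptive realizable adversary, Algorithm~\ref{alg:strong} makes at most $2M$ mistakes in expectation. If $T$ is known, the same bound is attained with $O(M\log T)$ runs of $\WL$ in total.
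\end{lem}
\begin{proof}
Let $F$ be the number of failed votes. Each vote uses fresh randomness, so $\E[F]\le\sum_t1/(2t^2)<1$. By Lemma~\ref{lem:vote}, the list is emptied at most $F$ times. The number of mistakes is therefore at most $M(F+1)$, which proves the first claim.

For the second claim, divide the rounds into epochs, each ending with a mistake. At the start of each of the first $M$ epochs, draw the hypotheses for one vote with $\gamma=T^{-2}$, and use them throughout the epoch. After the $M$th mistake, predict arbitrarily.

Condition on the adversary's coins and on everything preceding an epoch. Consider the examples that the adversary would present if all further predictions were correct. They form a fixed sequence of length at most $T$, and the actual examples of the epoch, including the last one, are a prefix of it. So some vote in the epoch fails with probability at most $T\gamma=1/T$. By Lemma~\ref{lem:vote}, an $M$th mistake occurs with probability at most $M/T$. The expected number of mistakes is thus at most $M+T\cdot M/T=2M$.
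\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:strong} to the predictor of Lemma~\ref{lem:weak}. In round $t$ the list has at most $t$ entries, and the test $|\sigma|=2N$ is carried out as in Lemma~\ref{lem:weak}. This gives the stated running time and numbers of calls.

The expected number of mistakes is at most $4R_{k+1}$. Let $a=\log_2b=2m+40$. Since $2a\le2^{aR_j}$, we have $2aR_{j+1}=2a\cdot2^{aR_j}\le2^{2aR_j}$. By induction, $2aR_j\le\twr_j(2a)$ for all $j$. Hence $4R_{k+1}\le\twr_{k+1}(4m+80)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Apply Lemma~\ref{lem:strong} to the predictor of Lemma~\ref{lem:pure}, for which $2M\le42\epsilon m+86$. The list is always realizable, each drawn hypothesis is evaluated at most $M$ times in a round, and $Me^{4.7\epsilon m}=O(e^{5\epsilon m})$.
\end{proof}

\section{The Agnostic Setting}

Guessing the rounds in which the realizable learner errs, as in \cite{BPS}, would take time about $T^M$, where $M$ may be a tower. Following \cite{AHR}, we discard guesses that no concept can produce. We cannot test realizability, but it is enough to find one impossible pattern on every small set of instances.

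\subsection{Finding a forbidden pattern}
Let $d=\lceil16(1+m(\epsilon+\delta))\rceil$. In both of our regimes $m\delta\le1$, so $d=O(1+\epsilon m)$.

\begin{lem}\label{lem:pattern}
Given $x_1,\ldots,x_d\in\cX$, not necessarily distinct, and $\gamma\in(0,1)$, one can use $O(2^d(d+\log(1/\gamma)))$ calls to $\cA$ to find $f\in\cY^d$ such that, with probability at least $1-\gamma$, the sequence $(x_i,f_i)_{i\le d}$ is not realizable.
\end{lem}
\begin{proof}
For $f\in\cY^d$, let $\cD_f$ be the law of $(x_i,f_i)$ for a uniform $i\in[d]$. Let $p(f)$ be the probability that $h=\cA(S)$, with $S\sim\cD_f^m$, has $L_{\cD_f}(h)\le1/4$. Every realizable $f$ has $p(f)\ge1/2$. We claim that some $f$ has $p(f)\le1/4$.

Draw $f$ uniformly and let $\xi_i=f_ih(x_i)$. Fix $i\ne j$, and condition on the $m$ sampled indices and on all entries of $f$ except $f_i$. If $i$ was sampled $J$ times, then by \eqref{eq:tv} the laws of $h$ for $f_i=1$ and $f_i=-1$ are within total variation distance $J(\epsilon+\delta)$. The conditional expectation of $\xi_i\xi_j$ is half the difference between the expectations of $f_jh(x_i)h(x_j)\in\{-1,1\}$ under these two laws, so it is at most $J(\epsilon+\delta)$. Since $\E[J]=m/d$, the mean $\bar\xi=\frac1d\sum_i\xi_i$ satisfies
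\[
\E[\bar\xi^{\,2}]\le\frac{1+m(\epsilon+\delta)}{d}\le\frac1{16}.
\]
The event $L_{\cD_f}(h)\le1/4$ is the event $\bar\xi\ge1/2$. By Markov's inequality $\E_f[p(f)]\le1/4$, which proves the claim.

Now estimate every $p(f)$ to within $1/10$, with total failure probability $\gamma$, and return the $f$ with the smallest estimate. If the estimates are accurate, this $f$ has $p(f)\le1/4+2/10<1/2$.
\end{proof}

\subsection{Multiplicative Weights over pruned labelings}
Let $\WL$ be the weak predictor of Lemma~\ref{lem:weak} or Lemma~\ref{lem:pure}, with budget $M\le M^*$. If $T\le M$, arbitrary predictions have regret at most $T\le\sqrt{MT}$, so assume $T>M$. A \emph{candidate} is a triple $(\lambda,\sigma,w)$, consisting of a labeling $\lambda$ of the rounds so far, a list $\sigma$ of examples, and a weight $w$.

\begin{algorithm}[h]
\caption{Agnostic online learner from a private learner}\label{alg:agnostic}
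\begin{algorithmic}
\State \textbf{Set:} $\gamma=1/(2T^2(T+1)^d)$ and $\eta=\sqrt{8M\ln(eT/M)/T}$.
\State Start with one candidate, with empty $\lambda$, empty $\sigma$ and $w=1$.
\For{$t=1$ to $T$}
\State Receive $x_t$.
\For{each $I\subseteq[t]$ with $|I|=d$ and $t\in I$}
\State Compute a pattern $f_I$ for $(x_i)_{i\in I}$ by Lemma~\ref{lem:pattern}.
\EndFor
\For{each candidate $(\lambda,\sigma,w)$ left from the previous round}
\State Let $y=\Vote(\sigma,x_t,\gamma)$.
\State Replace it by $(\lambda\circ y,\ \sigma,\ w)$ and $(\lambda\circ(-y),\ \sigma\circ(x_t,-y),\ wM/T)$.
\EndFor
\State Delete the candidates with $|\sigma|=M$, or with $\lambda|_I=f_I$ for some $I$.
\State Draw a candidate with probability proportional to $w$ and predict $\lambda_t$.
\State (If no candidate remains, predict $1$.)
\State Receive $y_t$, and multiply by $e^{-\eta}$ the weight of each candidate with $\lambda_t\ne y_t$.
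\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
The candidates that survive round $t$ of Algorithm~\ref{alg:agnostic} have distinct labelings, and these labelings miss a pattern on every $d$-subset of $[t]$. By Sauer's lemma there are at most $\sum_{i<d}\binom ti\le(T+1)^d$ of them, whether or not the patterns are correct. So the algorithm takes at most $T(T+1)^d$ votes and computes at most $T^d$ patterns. Since $\log(1/\gamma)=O(d\log T)$, the running time follows from Lemmas~\ref{lem:weak}, \ref{lem:pure} and~\ref{lem:pattern}.

Each vote and each pattern computation fails with probability at most $\gamma$ given the past. Hence, with probability at least $1-1/T$, none of them fails. Assume this event, and take any $c\in\cH$. The candidate whose labeling follows $c$ never matches a pattern $f_I$. Its list is realizable, so by Lemma~\ref{lem:vote} the list never reaches length $M$. This candidate therefore survives. If $c$ makes $L_c$ mistakes and $\Phi_t$ denotes the total weight after round $t$, then
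\[
\Phi_T\ge(M/T)^Me^{-\eta L_c}.
\]
Let $q_t$ be the probability of a mistake in round $t$, given $y_t$ and everything preceding the draw of the prediction. Splitting the candidates multiplies the total weight by $1+M/T$, and deletion cannot increase it. By Hoeffding's lemma,
\[
\Phi_t\le\Phi_{t-1}\Bigl(1+\frac MT\Bigr)\bigl(1-q_t+q_te^{-\eta}\bigr)\le\Phi_{t-1}\exp\Bigl(\frac MT-\eta q_t+\frac{\eta^2}8\Bigr).
\]
Since $\Phi_0=1$, the two bounds give, for all $c\in\cH$ at once,
\[
\sum_{t=1}^Tq_t-L_c\le\frac{M\ln(eT/M)}{\eta}+\frac{\eta T}8=\sqrt{\tfrac12MT\ln(eT/M)} .
\]
The expected number of mistakes equals $\E[\sum_tq_t]$, and the failure event adds at most $1$ to the expected regret.
\end{proof}

\section{Discussion}
An approximately private learner of constant accuracy suffices, as a black box, for a finite mistake bound in the realizable setting and for regret $O_m(\sqrt{T\log T})$ in the agnostic setting. Two questions remain.
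\begin{itemize}
\item Algorithm~\ref{alg:weak} starts to use the oracle only after a tower of mistakes. Some tower is necessary in the worst case, but it is wasteful for simple classes. Which natural conditions on an approximately private learner allow a polynomial mistake bound?
\item Our lower bound for the agnostic setting concerns a realizable oracle of constant accuracy. Does an agnostic private oracle, available at every accuracy, allow a running time whose degree in $T$ is independent of the class?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{ALMM} N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.
\bibitem{AADDF} A. Assos, I. Attias, Y. Dagan, C. Daskalakis and M. Fishelson. Online learning and solving infinite games with an ERM oracle. \emph{COLT}, 2023.
\bibitem{AHR} I. Attias, S. Hanneke and A. Ramaswami. Regret--oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155.
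\bibitem{BNS} A. Beimel, K. Nissim and U. Stemmer. Characterizing the sample complexity of private learners. \emph{ITCS}, 2013.
\bibitem{BPS} S. Ben-David, D. P\'al and S. Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem{Bun} M. Bun. A computational separation between private learning and online learning. \emph{NeurIPS}, 2020.
\bibitem{BLM} M. Bun, R. Livni and S. Moran. An equivalence between private classification and online prediction. \emph{FOCS}, 2020.
\bibitem{BNSV} M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. \emph{FOCS}, 2015.
\bibitem{CLNSS} E. Cohen, X. Lyu, J. Nelson, T. Sarl\'os and U. Stemmer. \~Optimal differentially private learning of thresholds and quasi-concave optimization. \emph{STOC}, 2023.
\bibitem{DS} P. Dharangutte and A. Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950.
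\bibitem{Drucker} A. Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Transactions on Computation Theory}, 2013.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{DR} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 2014.
\bibitem{FX} V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. \emph{COLT}, 2014.
\bibitem{FHMST} S. Fioravanti, S. Hanneke, S. Moran, H. Schefler and I. Tsubari. Ramsey theorems for trees and a general `private learning implies online learning' theorem. \emph{FOCS}, 2024.
\bibitem{GHM} A. Gonen, E. Hazan and S. Moran. Private learning implies online learning: an efficient reduction. \emph{NeurIPS}, 2019. arXiv:1905.11311.
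\bibitem{KLNRS} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? \emph{FOCS}, 2008.
\bibitem{KS} A. Kozachinskiy and T. Steifer. Simple online learning with consistent oracle. \emph{COLT}, 2024.
\bibitem{Littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 1988.
\bibitem{LW} N. Littlestone and M. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 1994.
\bibitem{NRW} S. Neel, A. Roth and Z. S. Wu. How to use heuristics for differential privacy. \emph{FOCS}, 2019.
\bibitem{QV} M. Qiao and G. Valiant. A theory of selective prediction. \emph{COLT}, 2019.
\end{thebibliography}

\appendix
\section{Lower Bounds}\label{sec:lower}

\subsection{The realizable setting}

\paragraph{The range of $\delta$.}
Consider thresholds over $\mathbb Q$, which label a point $1$ if and only if it is at most the threshold. Choose three of the $m\ge3$ examples at random, and return the threshold at the largest positive one, or the constant $-1$ if there is none. This algorithm is $(0,3/m)$-private. Its error exceeds $1/4$ with probability at most $(3/4)^3<1/2$. On the other hand, a binary search with random labels forces $T/2$ expected mistakes on every online learner.

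\paragraph{The mistake bounds.}
For constant accuracy, confidence and $\epsilon$, thresholds over a finite ordered set $X$ have an $(\epsilon,\delta)$-private learner with $O(\log^*|X|\cdot\log^2(\log^*|X|/\delta))$ examples \cite{CLNSS}. With $\delta=m^{-2}$ this allows $\log^*|X|=\Omega(m/\log^2m)$. Binary search forces $\frac12\lfloor\log_2|X|\rfloor$ expected mistakes, which is a tower of height $\Omega(m/\log^2m)$.

For pure privacy, the class of all functions on $n$ points has an $(O(n/\epsilon),\epsilon,0)$-learner \cite{KLNRS}, and random labels force $n/2=\Omega(\epsilon m)$ expected mistakes.

\paragraph{The number of calls.}
Let $\cX=[T]$ and $\cH=\{c\}$, where $c$ is uniformly random. Let $\cA$ ignore its input and return a copy of $c$ in which each value is independently replaced by a uniform label with probability $1/4$. Its expected error is $1/8$, so it is an $(m,0,0)$-learner by Markov's inequality. Present $x_t=t$ to a reduction that makes at most $Q$ calls, and draw the $Q$ answers in advance. With probability $4^{-Q}$ the value at $t$ is replaced in all of them, and then $c(t)$ is independent of $\hat y_t$. So for some $c$ the reduction makes at least $4^{-Q}T/2$ expected mistakes.

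\subsection{The agnostic setting}

\begin{thm}\label{thm:lower}
Let $0<\epsilon\le1$, $m\ge1000/\epsilon$, $r=\lfloor\epsilon m/1000\rfloor$, $\delta=e^{-\epsilon r/2}$ and $T\ge4^{10}$. Suppose that a black-box reduction makes at most $Q$ calls, and has expected regret at most $T^{0.9}$ for every class over $[T]$, every $(m,\epsilon,\delta)$-learner for it and every sequence of $T$ examples. Then $Q\ge2^{-2m}T^{r/10}$.
\end{thm}

For fixed $\epsilon$ and large $m$ we have $\delta\le1/(600m)$, so Theorem~\ref{thm:agnostic} applies to these learners.

\begin{proof}
For each $c:[T]\to\cY$ we construct a learner $\cA_c$ for the class $\{c\}$, which reveals $c$ only when it is shown more than $r$ positive points of $c$.

\emph{The learner.} Given a sample $S$, let $j(S)$ be the number of distinct instances $x$ in $S$ with $c(x)=1$, and let $n_x$ be the number of copies of $(x,1)$ in $S$. Let $G(S)$ be the random hypothesis that labels $x$ by $1$ if and only if $n_x+\zeta_x>12/\epsilon$, where the $\zeta_x$ are independent Laplace variables of scale $4/\epsilon$. Note that $G$ does not depend on $c$. Draw $\xi\in\{0,\ldots,2r\}$ with $\Pr[\xi=i]$ proportional to $e^{-\epsilon|i-r|/2}$. The learner $\cA_c$ returns $c$ if $j(S)-\xi>r$, and $G(S)$ otherwise. In particular, it returns $G(S)$ whenever $j(S)\le r$, and $c$ whenever $j(S)>3r$.

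\emph{Privacy.} Changing one example changes $(n_x)_x$ by at most $2$ in $\ell_1$ norm, so $G$ is $(\epsilon/2,0)$-private by the Laplace mechanism \cite{DMNS}. It also changes $j(S)$ by at most $1$. The two laws of $j(S)-\xi$ then have ratio at most $e^{\epsilon/2}$ on their common support, and each has mass at most $e^{-\epsilon r/2}=\delta$ outside it. By composition \cite{DR} and post-processing, $\cA_c$ is $(\epsilon,\delta)$-private.

\emph{Accuracy.} Draw $S$ and a test example $(x,y)$ from a realizable distribution. If $y=-1$ then $n_x=0$. In that case, and also when $n_x\ge24/\epsilon$, the hypothesis $G(S)$ errs with probability at most $e^{-3}/2<1/40$. Any other error of $\cA_c$ requires the event
\[
j(S)\le3r,\qquad y=1,\qquad n_x<24/\epsilon .
\]
Fix the $m+1$ examples and vary which of them is the test example. If the event holds for some choice, there are at most $3r+1\le4r$ distinct positive instances. Each of them accounts for at most $24/\epsilon+1\le25/\epsilon$ choices for which the event holds. By exchangeability, the event has probability at most $100r/(\epsilon m)\le1/10$. The expected error is therefore at most $1/8$, and Markov's inequality shows that $\cA_c$ is an $(m,\epsilon,\delta)$-learner.

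\emph{The sequence.} Let $p=4T^{-0.1}\le1$. Put $x_t=t$, and let the labels $y_t$ be independent and uniform. Independently for each $t$, set $c(t)=1$ with probability $p$ if $y_t=1$, and set $c(t)=-1$ in all other cases. The expected number of mistakes of $c$ is $(1-p)T/2$.

First run the reduction with the oracle $G$, answering at most $Q$ calls. It makes $T/2$ expected mistakes, because $y_t$ is independent of everything it sees before predicting. Given the labels, its queries are independent of $c$. So each query $S$ has $j(S)>r$ with probability at most $\binom m{r+1}p^{r+1}\le2^mp^{r+1}$. If no query has $j(S)>r$, then the run with the oracle $\cA_c$ and the same coins is identical. Averaged over $c$ and the labels, the regret with the oracle $\cA_c$ is thus at least
\[
pT/2-T\cdot Q\,2^mp^{r+1}.
\]
By assumption this is at most $T^{0.9}=pT/4$. Hence $Q\ge2^{-m-2}p^{-r}=2^{-m-2-2r}T^{r/10}\ge2^{-2m}T^{r/10}$.
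\end{proof}

\end{document}
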